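# The *k*th power expectile regression with *k* near one dominates quantile regression for proportional Gaussian designs and log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Numerical comparisons suggest that an asymmetric power loss with exponent $k$ slightly above 1 is often more efficient than the check loss. We prove that the advantage becomes uniform when the number $p$ of covariates is proportional to the sample size $n$. Let the covariates be Gaussian and independent of the errors, and let $p/n\to\kappa\in(0,1)$. Calibrate the $k$th power expectile fit to agree with the $\alpha$ regression quantile at the mean covariate. There is $k_0>1$, depending only on $\kappa$ and $\alpha$, such that for $1<k\le k_0$ and every log-concave error distribution this fit has asymptotically smaller slope error and smaller out-of-sample check loss. As $\kappa\to0$, the sharp threshold for $k-1$ is an explicit multiple of $\sqrt\kappa\log(1/\kappa)$. In fixed dimension no power dominates, and the worst variance ratio over log-concave errors is $\Gamma(2k-1)/\Gamma(k)^2$. For each fixed $k\in(1,2]$ and $\kappa$ close enough to 1, domination holds at all levels, with log-concavity replaced by a density and a bound on a standardized moment of order above two.

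**Keywords** Asymptotic efficiency · Inadmissibility · The $k$th power expectile · Log-concavity · Quantiles

## 1 Introduction

Let the data follow the linear model

$$y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\beta\in R^p$ and the intercept is absorbed in the distribution of the errors. For $1\le k\le2$ and $0<\tau<1$, put

$$Q_{k,\tau}(r)=|\tau-I(r<0)|\,|r|^k,\qquad (\widehat b,\widehat\beta)(k,\tau)\in\operatorname*{argmin}_{b,w}\sum_{i=1}^nQ_{k,\tau}(y_i-b-x_i'w).\tag{2}$$

The two ends of this family are the quantile regression of Koenker and Bassett (1978) and the expectile regression of Newey and Powell (1987). Intermediate powers were considered by Efron (1991) and Chen (1996), and Lin and Mou (2025) studied the limit $k\to1$.

Jiang et al. (2021) developed the $k$th power expectile regression as a compromise between robustness and efficiency. They chose $\tau$ so that all powers estimate the same plane, and computed efficiencies for normal, Student and chi-square errors. In every column of their Tables 2–4, the power $k=1.1$ beats quantile regression. This raises the question whether one power beats quantile regression throughout a nonparametric class of error distributions. Such a result would be an analogue of the theorem of Chernoff and Savage (1958) on normal scores and least squares.

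In fixed dimension there is an obstacle: quantile regression is the maximum likelihood method for asymmetric Laplace errors. Likelihood loses its optimality when $p/n\to\kappa>0$. El Karoui et al. (2013) derived equations for the risk in that regime, and found numerically that least squares beats median regression at Laplace errors once $\kappa$ exceeds about 0.3. Rigorous versions of the equations were given by Donoho and Montanari (2016), Thrampoulidis et al. (2018) and Bellec and Koriyama (2023), among others. Bai et al. (2021) treated quantile regression with an intercept. Bean et al. (2013) found the best loss for a given log-concave error distribution, and Feng et al. (2024) estimate the best convex loss in fixed dimension. Both losses depend on the error distribution. Kernel smoothing of the check loss gives higher-order gains for smooth densities and suitable bandwidths (Fernandes et al. 2021).

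This paper answers the question for Gaussian designs and a class containing all log-concave error distributions. For every $\kappa\in(0,1)$ and every level, all powers sufficiently close to 1 strictly improve on quantile regression throughout the class (Theorem 3). Quantile regression is therefore asymptotically inadmissible in this model, even when it is judged by the check loss on a new observation (Theorem 7). The improving estimator is equivariant and uses neither shrinkage nor a density estimate. Theorem 4 gives the sharp range of improving powers as $\kappa\to0$. Theorems 5 and 6 concern larger powers, and Theorem 2 gives the sharp bound in fixed dimension.

The proof rests on two effects of raising the power from 1 to $1+a$. Under a monotone hazard rate, the variance of the score increases by at most order $a^2$. Its mean slope increases by order $a$ unless the tails are exactly exponential. The estimation error in $\beta$ convolves the errors with a normal distribution, and this rules out the exception.

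Section 2 describes the limiting risk and Sect. 3 contains the comparisons. Section 4 gives the data-based procedure, and Sect. 5 concludes. The proofs are collected in Sect. 6. We write $c,C$ for positive constants whose values may change, $G$ for a standard normal variable independent of $\varepsilon$, and $\varphi,\Phi$ for its density and distribution function.

## 2 Large sample properties of estimators

**Assumption 1** The $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular, and $p/n\to\kappa\in(0,1)$. The $\varepsilon_i$ are i.i.d. copies of $\varepsilon$, independent of the covariates.

**Assumption 2** The distribution function $F$ of $\varepsilon$ has a density and finite variance.

**Assumption 3** $F$ belongs to the class $\mathcal B$ of nondegenerate distribution functions for which $\log F$ and $\log(1-F)$ are both concave.

**Remark 1** The class $\mathcal B$ was studied by Dümbgen et al. (2017). It contains every distribution with a log-concave density, such as the normal, logistic, asymmetric Laplace, uniform and $\chi^2(6)$ distributions. It also contains some multimodal ones. Assumption 3 implies Assumption 2.

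For $\lambda>0$ define

$$r(z)=\operatorname*{argmin}_r\Big\{Q_{k,\tau}(r)+\frac{(z-r)^2}{2\lambda}\Big\},\qquad \Psi(z)=z-r(z).$$

When $k=1$, the function $\Psi$ clips $z$ to $[-\lambda(1-\tau),\lambda\tau]$. Consider the following equations in $(b,s,\lambda)\in R\times(0,\infty)^2$:

$$E\Psi(Z)=0,\qquad E\Psi'(Z)=\kappa,\qquad E\Psi(Z)^2=\kappa s^2,\qquad\text{where } Z=\varepsilon-b+sG.\tag{3}$$

The slope error of the fit (2) is $\widehat s(k,\tau)=|\Sigma^{1/2}(\widehat\beta(k,\tau)-\beta)|$.

**Theorem 1** *Let Assumptions 1 and 2 hold and let $1\le k\le2$.*

(i) *The system (3) has a unique solution. Its components $b(k,\tau)$ and $s(k,\tau)$ are continuous in $\tau$.*

(ii) *$(\widehat b,\widehat s)(k,\tau)\to(b,s)(k,\tau)$ in probability, uniformly over $\tau$ in compact subsets of $(0,1)$.*

(iii) *For $k>1$ and $\alpha\in(0,1)$, the set $\{\tau: b(k,\tau)=b(1,\alpha)\}$ is a nonempty compact subset of $(0,1)$.*

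**Remark 2** Parts (i) and (ii) adapt the known risk characterizations cited in Sect. 1. We include a proof because we need an intercept and uniformity in $\tau$.

A level $\tau$ in the set of part (iii) is called *matched* to $\alpha$. We say that *the power $k$ improves on quantile regression at $(F,\kappa,\alpha)$* if

$$s(k,\tau)<s(1,\alpha)\quad\text{for every matched }\tau.$$

This property does not depend on the location or scale of $F$. If $F$ is symmetric, then $\tau=1/2$ is matched to $\alpha=1/2$.

## 3 Comparisons with the quantile regression

### 3.1 Fixed dimension

Let $q_\alpha=F^{-1}(\alpha)$, and choose $\tau$ so that $\psi=Q_{k,\tau}'$ satisfies $E\psi(\varepsilon-q_\alpha)=0$. The variance factors compared by Jiang et al. (2021) are

$$V_k=\frac{E\psi(\varepsilon-q_\alpha)^2}{(E\psi'(\varepsilon-q_\alpha))^2},\qquad V_1=\frac{\alpha(1-\alpha)}{F'(q_\alpha)^2}.$$

Write $\gamma_k=\Gamma(2k-1)/\Gamma(k)^2$, so that $\gamma_k=1+\frac{\pi^2}6(k-1)^2+O((k-1)^3)$.

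**Theorem 2** *Let $F\in\mathcal B$, $\alpha\in(0,1)$ and $1<k\le2$. Then $V_k\le\gamma_kV_1$. Equality holds if and only if $F$ is an asymmetric Laplace distribution with mode $q_\alpha$. For every other $F\in\mathcal B$, we have $V_k<V_1$ when $k>1$ is close enough to 1, depending on $F$ and $\alpha$.*

For example, $k=1.1$ never increases the variance by more than 1.5% on $\mathcal B$. Still, $\gamma_k>1$, so no power is uniformly better than $k=1$.

### 3.2 Proportional dimension

**Theorem 3** *For all $\kappa,\alpha\in(0,1)$ there is $k_0=k_0(\kappa,\alpha)\in(1,2]$ such that every power $k\in(1,k_0]$ improves on quantile regression at $(F,\kappa,\alpha)$ for every $F\in\mathcal B$.*

The next result locates the threshold for small $\kappa$. Put $z_\alpha=\Phi^{-1}(\alpha)$ and

$$a^*=a^*(\kappa,\alpha)=\frac6{\pi^2}\,\frac{\varphi(z_\alpha)}{\sqrt{\alpha(1-\alpha)}}\,\sqrt\kappa\,\log\frac1\kappa.\tag{4}$$

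**Theorem 4** *Fix $\alpha,\eta\in(0,1)$. For all sufficiently small $\kappa$ the following hold.*

(i) *Every power with $0<k-1\le(1-\eta)a^*$ improves on quantile regression at $(F,\kappa,\alpha)$ for every $F\in\mathcal B$.*

(ii) *There is an asymmetric Laplace distribution, depending on $\kappa$ and $\alpha$, for which $s(k,\tau)>s(1,\alpha)$ whenever $(1+\eta)a^*\le k-1\le1$ and $\tau$ is matched to $\alpha$.*

The distribution in (ii) is log-concave. The threshold is thus the same for $\mathcal B$ and for the log-concave class.

When $\kappa$ is close to 1, no shape condition is needed.

**Theorem 5** *Fix $k\in(1,2]$, $\delta>0$ and $K<\infty$. There is $\kappa_1=\kappa_1(k,\delta,K)<1$ such that the power $k$ improves on quantile regression at $(F,\kappa,\alpha)$ for all $\kappa\in[\kappa_1,1)$, all $\alpha\in(0,1)$, and all $F$ satisfying Assumption 2 and*

$$E|\varepsilon-E\varepsilon|^{2+\delta}\le K(\operatorname{Var}\varepsilon)^{1+\delta/2}.$$

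With suitable $\delta$ and $K$, this covers all of $\mathcal B$ together with the $t(3)$ distribution. For least squares against median regression we can also identify the least favourable distribution.

**Theorem 6** *Let $0<\kappa\le3/4$. Among symmetric $F\in\mathcal B$, the ratio $s(2,1/2)/s(1,1/2)$ is largest at the Laplace distribution.*

**Remark 3** For $\kappa\le3/4$, least squares therefore beats median regression on the whole symmetric class exactly when it does so at Laplace errors. The crossing near 0.3 reported by El Karoui et al. (2013) is a numerical value and is not part of the theorem.

## 4 The method of choosing *τ* and *k*

The preceding results lead to the following procedure.

(i) Run the quantile regression at level $\alpha$, and record its fitted value at $\bar x=n^{-1}\sum x_i$.

(ii) Fix a power $k$ allowed by Theorem 3, 4 or 5.

(iii) Let $\widehat\tau$ be the smallest level at which the $k$th power expectile regression has the same fitted value at $\bar x$, and report that fit. If there is no such smallest level, put $\widehat\tau=1/2$.

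Step (iii) is a version of the calibration in Efron (1991) and in Sect. 6 of Jiang et al. (2021).

For a fit $(\widehat b,\widehat\beta)$, let $\widehat R=E\{Q_{1,\alpha}(y_0-\widehat b-x_0'\widehat\beta)\mid\text{data}\}$ be its check loss on a new observation from (1).

**Theorem 7** *Let Assumptions 1 and 2 hold, and suppose that the power $k\in(1,2]$ improves on quantile regression at $(F,\kappa,\alpha)$. Then there is $\Delta>0$ such that, with probability tending to one, the level in step (iii) exists and*

$$\widehat s(k,\widehat\tau)\le\widehat s(1,\alpha)-\Delta,\qquad \widehat R(k,\widehat\tau)\le\widehat R(1,\alpha)-\Delta.$$

## 5 Conclusion

In fixed dimension, asymmetric Laplace errors are the only members of $\mathcal B$ for which powers just above 1 fail to improve on quantile regression. Under a Gaussian design, any positive ratio $\kappa<1$ removes this exception, and a single power then serves the whole class.

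The constants $k_0$ and $\kappa_1$ are not computed here, and (4) is a limit formula for $\kappa\to0$ with no rate attached. The proofs use Gaussian covariates and errors independent of them. Other designs and heteroscedastic errors remain to be studied.

## 6 Proofs

By equivariance we take $\Sigma=I$ and $\beta=0$. We write $Q=Q_{k,\tau}$, $a=k-1$ and $x^\pm=\max(\pm x,0)$.

**The proof of Theorem 1** Following the Hilbert space formulation of Bellec and Koriyama (2023), put, for $s\ge0$,

$$M(b,s)=\inf\{EQ(r):\ r=\varepsilon-b+sG-v,\ Ev^2\le\kappa s^2\},$$

where $v$ is a function of $(\varepsilon,G)$. The function $M$ is convex and continuous.

Choose a bounded $u=u(G)$ with $Eu=0$, $Eu^2\le1$ and $EuG>\sqrt\kappa$. Every feasible $r$ satisfies $Eur\ge s(EuG-\sqrt\kappa)$ and $|Er|\ge|b|-|E\varepsilon|-s$. Hence

$$s+|b|\le C_\kappa(E|r|+|E\varepsilon|),\tag{5}$$

and $M$ attains its minimum $M^*$. The choice $v=s\sqrt\kappa\operatorname{sgn}(\varepsilon-b)$ gives the right derivative $-\sqrt\kappa E|Q'(\varepsilon-b)|<0$ at $s=0$. So every minimizer has $s>0$.

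For $s>0$, the quantity $E\Psi(Z)^2$ increases strictly with $\lambda$ from $0$ to $EZ^2>\kappa s^2$. At the unique $\lambda$ where it equals $\kappa s^2$, the choice $v=\Psi(Z)$ is optimal. This $\lambda$ is also the unique maximizer in

$$M(b,s)=\max_{\lambda>0}\Big\{E\min_r\Big[Q(r)+\frac{(Z-r)^2}{2\lambda}\Big]-\frac{\kappa s^2}{2\lambda}\Big\}.$$

The envelope theorem and the identity $E\,G\Psi(Z)=sE\Psi'(Z)$ give

$$\lambda\nabla M=\big(-E\Psi(Z),\ s(E\Psi'(Z)-\kappa)\big).$$

Thus the solutions of (3) correspond exactly to the minimizers of $M$.

Take two solutions and mark the second by a tilde. Since $\Psi/\lambda\in\partial Q(r)$,

$$0=EQ(\tilde r)-EQ(r)\ge\lambda^{-1}E\Psi(\tilde r-r)=\lambda^{-1}(\kappa s\tilde s-E\Psi\tilde\Psi)\ge0.$$

Equality in the Cauchy–Schwarz inequality shows that $Z$ and $\tilde Z$ have the same sign almost surely. Therefore $(\varepsilon-b)/s=(\varepsilon-\tilde b)/\tilde s$ almost surely, and the solutions coincide.

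For (ii) we use the Gaussian min–max theorem (Thrampoulidis et al. 2015). Let $X,g,\xi$ have independent standard normal entries, let $\mathcal W,\mathcal U$ be compact, and let $\chi$ be continuous. Put

$$T=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{-u'Xw+\chi(w,u)\},\qquad T'=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{|w|g'u+|u|\xi'w+\chi(w,u)\}.$$

Then $P(T<x)\le2P(T'\le x)$. If the sets are convex and $\chi$ is convex–concave, then also $P(T>x)\le2P(T'\ge x)$.

Fix $b$ and $s>0$, condition on the errors, and take

$$\chi=\sum_i\{u_i(\varepsilon_i-b)-Q^*(u_i)\},\qquad \mathcal U=\{|u|\le C\sqrt n\}\cap(\operatorname{dom}Q^*)^n,$$

where $Q^*$ is the convex conjugate. Write $L_n(b,w)=n^{-1}\sum Q(\varepsilon_i-b-x_i'w)$. With probability tending to one, $\|X\|\le3\sqrt n$ and $\sum\varepsilon_i^2\le Cn$. On this event and on a given bounded set, $L_n$ has a bounded Lipschitz constant. Also, the inner maximum in $T$ equals $nL_n$ there if the radius of $\mathcal U$ is large enough.

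Put $Z_i=\varepsilon_i-b+sg_i$ and $v_i=\Psi(Z_i)$, with the maximizing $\lambda$ above. On the sphere $|w|=s$, the choice $u=v/\lambda$ gives $T'/n\ge M(b,s)-o_P(1)$. On the ball $|w|\le s$, the choice $w=-s\xi/|\xi|$ gives

$$\frac{T'}n\le\frac1n\sum_iQ\Big(Z_i-\frac{s|\xi|}{|v|}v_i\Big)=M(b,s)+o_P(1).$$

Both bounds pass to $T$.

Apply the lower bound on a finite net of a large rectangle of pairs $(b,s)$, and the upper bound at the minimizer of $M$. Convexity of $L_n$ extends the resulting separation beyond the rectangle. We obtain $\min L_n\to M^*$ in probability. Moreover, for each neighbourhood of the minimizer of $M$ there is $\delta>0$ such that, with probability tending to one, $L_n(b,w)\le M^*+\delta$ forces $(b,|w|)$ into that neighbourhood.

The ratio $Q_{k,\tau'}/Q_{k,\tau}$ tends uniformly to 1 as $\tau'\to\tau$. Hence the last statement applies simultaneously to the fits at all levels $\tau'$ near $\tau$. This proves continuity in (i), and a finite covering proves (ii).

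For (iii), let $r_1$ and $r$ be the optimal residuals for $(1,\alpha)$ and $(k,\tau)$. Then $EQ_{1,\alpha}(r)\ge EQ_{1,\alpha}(r_1)$. Since $Q_{1,\alpha}(x)=x^+-(1-\alpha)x=x^-+\alpha x$,

$$(1-\alpha)(Er-Er_1)\le Er^+-Er_1^+,\qquad \alpha(Er_1-Er)\le Er^--Er_1^-.\tag{6}$$

Both $Er_1^\pm$ are positive. For every real $x$,

$$\tau(Er^+)^k\le EQ(r)\le E((\varepsilon-x)^+)^k+(1-\tau)E((\varepsilon-x)^-)^k.\tag{7}$$

Thus $Er^+\to0$ as $\tau\to1$, and similarly $Er^-\to0$ as $\tau\to0$. By (6), $Er-Er_1=b(1,\alpha)-b(k,\tau)$ is negative near $\tau=1$ and positive near $\tau=0$. Continuity gives (iii). □

We need two standard facts.

**Lemma 1** *Let $Y$ have distribution function $F\in\mathcal B$, density $f$ and unit variance. With absolute constants,*

$$c\min(F,1-F)\le f\le C,\qquad P(|Y-EY|>x)\le Ce^{-cx}.$$

*On $\{0<F<1\}$, the density is locally Lipschitz and*

$$-\frac{f^2}{1-F}\le f'\le\frac{f^2}F\quad\text{a.e.}\tag{8}$$

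*If $F(0)\in[\eta,1-\eta]$, then $EY^2\le C_\eta$. In that case, on an interval $[-\delta,\delta]$ with $\delta=\delta(\eta)\le1$, the functions $f,F,1-F$ are bounded below and Lipschitz with constants depending only on $\eta$. Finally, the distribution of $Y+sG$ belongs to $\mathcal B$.*

*Proof* The regularity and (8) are Theorem 1 of Dümbgen et al. (2017). Let $\mu$ be twice the density at the median. Monotonicity of $f/F$ and $f/(1-F)$ gives $\mu\min(F,1-F)\le f\le\mu$. The tails about the median therefore decay at rate at least $\mu$, and the variance lies between $1/(12\mu^2)$ and $2/\mu^2$. The stated bounds follow. The last assertion holds because convolution preserves log-concavity. □

**Lemma 2** *Let $\Theta>0$ have finite mean, and suppose that $-u^{-1/a}\log P(\Theta>u)$ is nondecreasing. Then $E\Theta^2\le\gamma_k(E\Theta)^2$.*

*Proof* This is the crossing argument of reliability theory (Barlow and Proschan 1975). Let $W$ have survival function $\exp(-\mu u^{1/a})$ and the same mean as $\Theta$. The difference $d(u)=P(\Theta>u)-P(W>u)$ has integral zero. It changes sign at most once, from plus to minus, at some $u_0$. So $E\Theta^2-EW^2=2\int(u-u_0)d(u)\,du\le0$, while $EW^2=\gamma_k(EW)^2$. □

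For a variable $Z$ with density $f$ and for $z\ge0$, we use the notation

$$S_\pm(z)=P(\pm Z>z),\quad f_\pm(z)=f(\pm z),\quad h_\pm=f_\pm/S_\pm,\quad P_\pm=S_\pm(0).$$

In the class $\mathcal B$, both hazard rates $h_\pm$ are nondecreasing.

**The proof of Theorem 2** Take $Z=\varepsilon-q_\alpha$. Up to a constant factor,

$$\psi(Z)=\frac{(Z^+)^a}{E(Z^+)^a}-\frac{(Z^-)^a}{E(Z^-)^a}.$$

Lemma 2, applied to $|Z|^a$ given its sign, yields $E\psi^2\le\gamma_k(1/P_++1/P_-)$. Since $E(Z^\pm)^a=a\int z^{a-1}S_\pm$, we also have $E\psi'=h_+(0)+h_-(0)+aJ_a$, where

$$J_a=\sum_\pm\frac{1}{E(Z^\pm)^a}\int_0^\infty z^{a-1}\{f_\pm(z)-h_\pm(0)S_\pm(z)\}\,dz.$$

The integrands are nonnegative, and

$$\frac{V_k}{V_1}\le\gamma_k\Big(1+\frac{aJ_a}{h_+(0)+h_-(0)}\Big)^{-2}.$$

We have $J_a=0$ exactly when both $S_\pm$ are exponential, and then equality holds throughout. Otherwise Fatou's lemma gives $\liminf_{a\to0}J_a>0$. As $\gamma_k=1+O(a^2)$, the last assertion follows. □

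We now prepare the comparison in proportional dimension. Write $b=b(1,\alpha)$ and $s_1=s(1,\alpha)$. Let $Z_1$, $H_1$ and $r_1=Z_1-H_1(Z_1)$ be the variable, clipping function and residual of the quantile solution of (3).

**Lemma 3** *Let $s>0$ and $Z=\varepsilon-b+sG$. Suppose that $H$ clips to $[-u_-,u_+]$, where $0<u_\pm<\infty$, and that $EH(Z)=0$ and $EH(Z)^2=\kappa s^2$. If $EH'(Z)<\kappa$, then $s<s_1$. If $EH'(Z)>\kappa$, then $s>s_1$.*

*Proof* Put $r=Z-H(Z)$ and $U=(H(Z)+u_-)/(u_++u_-)$, and define $U_1$ from $H_1$ in the same way. These are subgradients of $x\mapsto x^+$ at $r$ and $r_1$. Hence $EU_1(r-r_1)\le EU(r-r_1)$.

The variable $r-r_1=(s-s_1)G-H+H_1$ has mean zero. Put $d=\kappa ss_1-EHH_1\ge0$, and let $\lambda_1$ be the length of the clipping interval of $H_1$. The last inequality reads

$$\frac d{\lambda_1}\le\frac{s(s-s_1)(EH'-\kappa)-d}{u_++u_-}.$$

So $(s-s_1)(EH'-\kappa)\ge0$. If $s=s_1$, then $d=0$, which gives $H=H_1$ and $EH'=\kappa$. □

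Now let $F\in\mathcal B$ and $k>1$, let $\tau$ be matched, and let $s,Z,\Psi$ solve (3) for $(k,\tau)$. Put $\Psi_\pm(z)=|\Psi(\pm z)|$, $m_+=\lambda k\tau$ and $m_-=\lambda k(1-\tau)$. In formulas for one side we omit the subscript $\pm$. On each side,

$$z=\Psi+r,\qquad \Psi=mr^a,\qquad \frac{a\Psi}z\le\Psi'=\frac{a\Psi}{a\Psi+r}\le\min\Big(1,\frac{a\Psi}r\Big).\tag{9}$$

Define

$$A(u)=\int_0^uS,\qquad B(u)=\int_0^u2zS(z)\,dz,\qquad D(u)=\int_0^uf.$$

For clipping at $u$, these are one side's contributions to the absolute mean, the second moment and the mean slope. By the first equation in (3), $\bar A=\int_0^\infty\Psi'S$ is the same on both sides. Define $t$ by $A(t)=\bar A$, and put

$$\mathcal G=\int_0^\infty\Psi'f-D(t),\qquad \mathcal L=\int_0^\infty\Psi^2f-B(t).$$

**Lemma 4** *On each side,*

$$\mathcal G=\int_0^\infty|h(z)-h(t)|\,|\Psi'(z)-I(z<t)|\,S(z)\,dz.\tag{10}$$

*There is a random variable $\Theta=m(\mathcal E/\tilde h)^a$, with $\mathcal E$ standard exponential and $\tilde h$ random in $[h(0),\sup h]$, such that $EA(\Theta)=\bar A$ and*

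$$E\{(\Theta-t)^2S(\max(\Theta,t))\}\le\mathcal L\le(\gamma_k-1)P\,(E\Theta)^2.\tag{11}$$

*Proof* We have $\mathcal G=\int hS(\Psi'-I(z<t))$ and $\int S(\Psi'-I(z<t))=0$. Subtract $h(t)$ times the second identity from the first. The factors $h(z)-h(t)$ and $\Psi'(z)-I(z<t)$ have the same sign, which gives (10). This is the argument behind the inequality of Steffensen (1918).

Put $R(u)=(u/m)^{1/a}$ and

$$\Lambda(u)=\log\frac{S(u)}{S(u+R(u))}=R(u)\int_0^1h(u+xR(u))\,dx.$$

Define $\Theta$ by $\Lambda(\Theta)=\mathcal E$. It has the stated form. It satisfies the hypothesis of Lemma 2 because the last integral is nondecreasing in $u$.

On the side considered, the score exceeds $u$ with probability $S(u+R(u))=S(u)\Pr(\Theta>u)$. Therefore $\bar A=EA(\Theta)$ and $\int\Psi^2f=EB(\Theta)$. It follows that, for every $x\ge0$,

$$\mathcal L=E\int_t^\Theta2(z-x)S(z)\,dz=E\int_x^\Theta2(z-x)S(z)\,dz-\int_x^t2(z-x)S(z)\,dz.$$

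Taking $x=t$ gives the lower bound. The last integral is nonnegative, so taking $x=E\Theta$ gives $\mathcal L\le P\operatorname{Var}\Theta$. Lemma 2 gives the upper bound. □

Clipping to $[-t_-,t_+]$ has mean zero and second moment $\kappa s^2-\mathcal L_+-\mathcal L_-$. Increase the two endpoints, keeping $A_+=A_-$, until the second moment reaches $\kappa s^2$. We check in each application that this is possible. Call the new endpoints $u_\pm$ and the new clipping function $H$.

Since $dB/dA=2u$ and $dD/dA=h(u)$, Cauchy's mean value theorem gives

$$EH'(Z)-\kappa=\omega(\mathcal L_++\mathcal L_-)-(\mathcal G_++\mathcal G_-),\qquad \omega=\frac{h_+(\xi_+)+h_-(\xi_-)}{2(\xi_++\xi_-)},\tag{12}$$

for some $\xi_\pm\in[t_\pm,u_\pm]$. By Lemma 3, it remains to find the sign of (12).

**The proof of Theorem 3** Suppose the theorem fails. Then there is a sequence of distributions in $\mathcal B$ with mean 0 and variance 1, powers $k\downarrow1$, and matched levels, along which $s\ge s_1$. We omit the index.

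By (5), $b$ and $s_1$ are bounded. Hence the variables $Z_1$ are tight and have uniformly bounded densities. The equation

$$P\big(-\lambda_1(1-\alpha)<Z_1<\lambda_1\alpha\big)=\kappa$$

then gives $c\le\lambda_1\le C$. Since $|H_1(Z_1)|\ge c$ with probability at least $1-\kappa$, the third equation in (3) gives $s_1\ge c$. Consequently $Er_1^\pm\ge c$.

By (6), $Er^\pm\ge c$ as well. By (7), its mirror image and the uniform tail bound of Lemma 1, $\tau$ stays away from 0 and 1. Then $EQ(r)\le EQ(\varepsilon)\le1$ and (5) show that $s$ is bounded.

Pass to a subsequence along which $b$, $s$ and the distribution of $\varepsilon$ converge. The limit of $s$ is positive. So the density and distribution function of $Z$ converge locally uniformly to those of a normal convolution $Z_0$. The two hazard rates of $Z_0$ are nondecreasing and real analytic on the line. They are not constant, and so they are strictly increasing.

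We may assume that $m_\pm\to m_\pm^0\in[0,\infty]$. The ratio $m_+/m_-$ is bounded above and below, so the two limits are both zero, both infinite, or both finite and positive. Since $a\to0$, (9) shows that $\Psi$ converges locally uniformly to clipping at $[-m_-^0,m_+^0]$.

In the first two cases $E\Psi(Z)^2$ would tend to $0$ or to $EZ_0^2$. Both contradict $E\Psi(Z)^2=\kappa s^2$. Thus $0<m_\pm^0<\infty$ and $t_\pm\to m_\pm^0$.

By Lemma 4, $E\Theta=O(1)$ and $\mathcal L=O(a^2)$. It follows that $u_\pm$ eventually exist, that $u_\pm-t_\pm\to0$, and that $\omega=O(1)$. On the other hand, (9) and (10) give

$$\mathcal G\ge a\int_{t+1}^{t+2}(h(z)-h(t))\,\frac{\Psi(z)}z\,S(z)\,dz\ge ca.$$

So (12) is eventually negative. Lemma 3 gives $s<s_1$, a contradiction. □

**The proof of Theorem 4** It suffices to argue along an arbitrary sequence with $\kappa\to0$, powers $k\in(1,2]$, matched levels, and distributions in $\mathcal B$ whose variances stay in a compact subset of $(0,\infty)$. We write $\asymp$ for equality of order and $\sim$ for a ratio tending to one. Put $s_0=\{\kappa/(\alpha(1-\alpha))\}^{1/2}$.

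*Step 1: orders of magnitude.* Let $Y$ be as in Lemma 1, with $P(Y<0)$ bounded away from 0 and 1. The functions $\Psi_\pm$ are concave, nondecreasing and zero at the origin, also when $k=1$. By Lemma 1,

$$E\Psi'(Y)\asymp\Psi_+(\delta)+\Psi_-(\delta)\asymp\{E\Psi(Y)^2\}^{1/2}.\tag{13}$$

After rescaling, (3) therefore gives $s^2\asymp\kappa\operatorname{Var}Z$, and hence $s\asymp\sqrt\kappa$, whenever $P(Z<0)$ stays away from 0 and 1.

For the quantile solution, $H_1(Z_1)/\lambda_1$ differs from $\alpha-I(Z_1<0)$ by at most 1, and only on an event of probability $\kappa$. Thus

$$|P(Z_1<0)-\alpha|\le\kappa.\tag{14}$$

So $s_1\asymp\sqrt\kappa$ and $F(b)\to\alpha$. For the matched solution, $P_-\ge F(b)/2$ and $P_+\ge(1-F(b))/2$. Hence $s\asymp\sqrt\kappa$ and $P_-\to\alpha$.

Let $f_0$ be the density of $\varepsilon-b$, and put $\ell=f_0(0)/(\alpha(1-\alpha))\asymp1$. The hazard rates are uniformly Lipschitz on a fixed interval $[0,\delta]$, with

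$$h_+(0)\sim\alpha\ell,\qquad h_-(0)\sim(1-\alpha)\ell.$$

By (13) and (9), $m_++m_-\asymp\kappa$. The relation $\Psi(z)/m=(z-\Psi(z))^a$ then gives $\bar A/m_\pm=E(Z^\pm)^a+o(1)\asymp1$. Also $A(u)=Pu+O(u^2)$, $B(u)=Pu^2+O(u^3)$ and $E\Theta^2=O(m^2)$. Since $\kappa s^2\asymp\kappa^2$, the endpoints $u_\pm$ exist, and

$$m\asymp t\asymp u\asymp\kappa,\qquad E\Theta\sim t\sim\bar A/P,\qquad \omega\asymp1/\kappa.\tag{15}$$

By (9), $z\Psi'\le\Psi\Psi'+a\Psi$, and $\Psi\le m$ on $[0,1]$. So for $t\le x\le\delta$, the contribution of $[0,x]$ to (10) is at most

$$C\Big(t^2+\int_0^xz\Psi'(z)\,dz\Big)\le C(\kappa^2+a\kappa x).\tag{16}$$

The contribution of $[\delta,\infty)$ is at most $\Psi'(\delta)\le Ca\kappa$.

Suppose now that $a\to0$. Then $m\sim t$, $\mathcal G=o(\kappa)$, $\mathcal L=o(\kappa^2)$ and $u\sim t$. The last two equations in (3) become

$$\kappa\sim\ell\bar A,\qquad \kappa s^2\sim\sum_\pm P_\pm t_\pm^2\sim\frac{\bar A^2}{\alpha(1-\alpha)}.$$

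Consequently

$$\ell s\sim s_0,\qquad \omega\sum_\pm P_\pm t_\pm^2\sim\frac\kappa2,\qquad \bar A\,\ell^2s\,\varphi(z_\alpha)\log\frac1s\sim\frac{\pi^2}{12}\kappa a^*.\tag{17}$$

*Step 2: part (i).* Let $a\le(1-\eta)a^*$. By (11), (15) and (17),

$$\omega(\mathcal L_++\mathcal L_-)\le(1+o(1))\frac{\pi^2}{12}\kappa a^2.\tag{18}$$

Fix $N>0$. Eventually $t<Ns$. Since $a\log s\to0$, we have $\Psi(Ns)\sim m$. Restrict the integral (10) to $Ns\le z\le1/\log(1/s)$ and use $\Psi'\ge a\Psi/z$. This gives

$$\mathcal G\ge(1-o(1))\{h(Ns)-h(t)\}\,a\bar A\log\frac1s.\tag{19}$$

Here $h(t)=h(0)+O(\kappa)$, and $\kappa=o(s)$.

We next bound the total increase of the two hazard rates. By (8), there are measurable functions $\rho:R\to[0,1]$, varying along the sequence, such that

$$-\frac{f_0'(sx)}{f_0(0)}=\ell\{\rho(x)-(1-\alpha)\}+o(1)$$

for almost every $x$, uniformly on bounded sets. The density $f_0$ is bounded and is uniformly Lipschitz near zero. Its values outside a fixed neighbourhood of zero contribute $o(1)$ to the derivative of the normal convolution at points of order $s$. Using $h_\pm'=h_\pm^2+f_\pm'/S_\pm$, we obtain, uniformly for $0\le y\le N$,

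$$h_+'(sy)=\alpha\ell^2\{1-E\rho(y+G)\}+o(1),\qquad h_-'(sy)=(1-\alpha)\ell^2E\rho(-y+G)+o(1).$$

Integrate over $y$ and minimize pointwise over $\rho(x)\in[0,1]$. Then

$$\frac{\sum_\pm\{h_\pm(Ns)-h_\pm(0)\}}{\ell^2s}\ge\int\min\big\{\alpha P(0<x+G<N),\,(1-\alpha)P(-N<x+G<0)\big\}\,dx-o(1).$$

As $N\to\infty$, the integral increases to

$$\int\min\{\alpha\Phi(x),(1-\alpha)(1-\Phi(x))\}\,dx=\varphi(z_\alpha),$$

as one sees by splitting at $x=-z_\alpha$. With (19) and (17), this yields

$$\mathcal G_++\mathcal G_-\ge(1-o(1))\frac{\pi^2}{12}\kappa aa^*.$$

By (18), the quantity (12) is eventually negative. Lemma 3 proves (i).

*Step 3: part (ii).* Take the error density

$$\theta(1-\theta)\exp\{-Q_{1,\theta}(x)\},\qquad \theta=\alpha-\alpha(1-\alpha)s_0z_\alpha.$$

It is uniformly Lipschitz, so normal smoothing at scale $\sqrt\kappa$ changes $F$ by $O(\kappa)$. By (14), $F(b)=\alpha+O(\kappa)$. Since $F(0)=\theta$, it follows that

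$$b=s_0z_\alpha+O(\kappa),\qquad P_-=\alpha+O(\kappa),\qquad \ell\to1.$$

The hazard rates of $Z$ are bounded by $\bar h_+=\theta$ and $\bar h_-=1-\theta$, because those of $\varepsilon$ are. Expanding $f(0)=\theta(1-\theta)E\exp\{-Q_{1,\theta}(b-sG)\}$ gives

$$d:=\sum_\pm\{\bar h_\pm-h_\pm(0)\}=1-\frac{f(0)}{P_+P_-}=(1-2\alpha)s_0z_\alpha+EQ_{1,\theta}(b-sG)+O(\kappa).$$

In particular $d=O(\sqrt\kappa)$. If $a\to0$, then $s\sim s_0$, and the identity $Q_{1,\alpha}(x)+(1-2\alpha)x=Q_{1,\alpha}(-x)$ gives

$$d\sim s_0EQ_{1,\alpha}(G-z_\alpha)=s_0\varphi(z_\alpha).$$

For $z\ge s$ we have $\Psi(z)/z\le m/s\to0$. Hence (9) gives $\Psi'(z)\le(1+o(1))amz^{a-1}$ uniformly there. Also $\int_s^\infty z^{a-1}S\le P\log(1/s)+C$. Combining these bounds with (16) at $x=s$,

$$\mathcal G\le(1+o(1))\{\bar h-h(0)\}\,amP\log\frac1s+C(\kappa^2+a\kappa^{3/2}).\tag{20}$$

Let $a\ge(1+\eta)a^*$, and pass to a subsequence along which $a$ converges. On each side, the variable $\tilde h$ of Lemma 4 converges uniformly to a positive constant $h_0$.

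Suppose first that $a\to0$. The remainder in (20) is $o(\kappa aa^*)$, so

$$\mathcal G_++\mathcal G_-\le(1+o(1))\frac{\pi^2}{12}\kappa aa^*.$$

Moreover $(\Theta-m)/(am)\to\log(\mathcal E/h_0)$, which has variance $\pi^2/6$. Apply Fatou's lemma to (11), along a further subsequence on which $(t-m)/(am)$ converges in $[-\infty,\infty]$. This gives $\mathcal L\ge(1-o(1))\frac{\pi^2}6a^2Pt^2$. By (17),

$$\omega(\mathcal L_++\mathcal L_-)\ge(1-o(1))\frac{\pi^2}{12}\kappa a^2.$$

Thus (12) is eventually positive.

If $a$ has a positive limit, then $\Theta/m$ has a nondegenerate limit. The same use of Fatou's lemma gives $\omega(\mathcal L_++\mathcal L_-)\ge c\kappa$, while (20) gives $\mathcal G_++\mathcal G_-=o(\kappa)$. Again (12) is positive. Lemma 3 proves (ii). □

**The proof of Theorem 5** Normalize $E\varepsilon=0$ and $E\varepsilon^2=1$. Put $\zeta=1-\kappa$ and $L=\log(1/\zeta)$. All estimates below are for small $\zeta$ and are uniform in $F$ and $\alpha$.

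For any solution of (3), $\varepsilon-r=b-sG+\Psi(Z)$. Taking variances,

$$\zeta s^2=1-2E(\varepsilon r)+\operatorname{Var}r.\tag{21}$$

The quantile residual $r_1$ is nonzero with probability $\zeta$. Hence $(Er_1)^2\le\zeta Er_1^2$. With $\nu=\delta/(4+2\delta)$, Hölder's inequality and (21) give

$$\zeta s_1^2\ge1-C\zeta^\nu(Er_1^2)^{1/2}+(1-\zeta)Er_1^2.\tag{22}$$

In particular $\zeta s_1^2\ge1/2$. Also $b^2=(Er_1)^2\le\zeta EZ_1^2=\zeta(1+b^2+s_1^2)$, so $|b|\le s_1$.

By reflection we may assume $P(r_1>0)\ge\zeta/2$. This probability equals $E\{1-\Phi(W)\}$, where $W=(\lambda_1\alpha+b-\varepsilon)/s_1$. The event $W>2\sqrt L$ contributes at most $\zeta/4$. On its complement, $1-\Phi(W+L^{-1/2})\ge c\{1-\Phi(W)\}$. Therefore $P(r_1>s_1L^{-1/2})\ge c\zeta$, and $Er_1^2\ge c/L$. By (22),

$$\zeta s_1^2\ge1+c/L.\tag{23}$$

Suppose that a matched solution has $s\ge s_1$. Then $|b|\le s$ and $P(\pm Z>s)\ge c$. On each side $z=r+mr^a$, so $r(z)$ is convex and $r(z)/z^{1/a}$ is nonincreasing. The equation $Er'(Z)=\zeta$ therefore gives $|r(\pm s)|\le C\zeta s$. It follows that $|r(z)|\le C\zeta sL^{1/a}$ for $|z|\le Ls$.

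If $|Z|>Ls$, then $|r|\le|Z|\le3\max(|\varepsilon|,s|G|)$. Hence

$$Er^2\le C\zeta^2s^2L^{2/a}+9Ks^{-\delta}+9s^2E\{G^2I(|G|>L/3)\}\le C\zeta^2s^2L^{2/a}+C\zeta^{\delta/2}.$$

Since $r$ is nondecreasing in $\varepsilon$, we have $E(\varepsilon r)\ge0$. Thus (21) gives $\zeta s^2\le1+o(1/L)$. This contradicts (23) and $s\ge s_1$. □

**The proof of Theorem 6** Centre $F$. For least squares, (3) gives $s^2=\kappa\operatorname{Var}\varepsilon/(1-\kappa)$. Let $\varepsilon_0$ be a Laplace variable with the same variance as $\varepsilon$. Let $s$ and $u$ be the slope error and the clipping point of median regression for $\varepsilon_0$. We must show that $s\le s_1$.

By (3), $\kappa s^2\ge(1-\kappa)u^2$, so $u^2\le3s^2$. For $0<z\le\sqrt3$, the function $g(y)=P(|\sqrt y+G|\le z)$ has derivative

$$g'(y)=-\varphi(z)e^{-y/2}\,\frac{\sinh(z\sqrt y)}{\sqrt y}.$$

By the product formula for $\sinh$, the logarithmic derivative of the last fraction is at most $z^2/6\le1/2$. So $g'$ is nondecreasing.

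The function $P(|\varepsilon|>x)$ is log-concave on $[0,\infty)$. Hence $P(\varepsilon^2>y)-P(\varepsilon_0^2>y)$ changes sign at most once, from plus to minus. Its integral is zero, and so $Eg(\varepsilon^2/s^2)\le Eg(\varepsilon_0^2/s^2)$. In other words,

$$P(|\varepsilon+sG|\le x)\le P(|\varepsilon_0+sG|\le x),\qquad 0\le x\le u.$$

Thus clipping $\varepsilon+sG$ at $\pm u$ gives second moment at least $\kappa s^2$ and mean slope at most $\kappa$. Lower the clipping point until the second moment equals $\kappa s^2$. If the mean slope is then below $\kappa$, Lemma 3 gives $s<s_1$. If it equals $\kappa$, uniqueness in Theorem 1 gives $s=s_1$. □

**The proof of Theorem 7** The fitted slopes, the residuals and $\widehat\tau$ are functions of the errors and the centred covariates $x_i-\bar x$. These are independent of $\bar x\sim N(0,I/n)$. Hence $\bar x'\widehat\beta=o_P(1)$ for either fit, provided that its slope vector is bounded in probability.

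For quantile regression, the mean residual therefore tends to $Er_1$. The mean check loss tends to $EQ_{1,\alpha}(r_1)$ by the proof of Theorem 1. So the means of the positive and negative parts of the residuals tend to $Er_1^\pm>0$.

The inequalities (6) and (7) also hold with sample averages in place of expectations. The fit is continuous in $\tau$, because $k>1$ and the design has full rank. The argument for Theorem 1(iii) now gives $\eta>0$ such that, with probability tending to one, the calibration equation has solutions and all of them lie in $[\eta,1-\eta]$.

By Theorem 1(ii), $b(k,\widehat\tau)\to b(1,\alpha)$ in probability. Thus $\widehat\tau$ approaches the compact set of matched levels. On that set the maximum of $s(k,\cdot)$ is smaller than $s(1,\alpha)$. This proves the first inequality.

Finally, $\widehat R$ is the value at $(\widehat b,\widehat s)$ of the continuous function $EQ_{1,\alpha}(\varepsilon-b+sG)$. Its derivative in $s>0$ is $s$ times the density of $\varepsilon-b+sG$ at zero, which is positive. The two intercepts have the same limit, so the second inequality follows. □

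## References

Bai, Y., Mei, S., Wang, H., Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *Advances in Neural Information Processing Systems*, *34*.

Barlow, R. E., Proschan, F. (1975). *Statistical theory of reliability and life testing*. New York: Holt, Rinehart and Winston.

Bean, D., Bickel, P. J., El Karoui, N., Yu, B. (2013). Optimal M-estimation in high-dimensional regression. *Proceedings of the National Academy of Sciences*, *110*, 14563–14568.

Bellec, P. C., Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Chen, Z. (1996). Conditional $L_p$-quantiles and their application to testing of symmetry in non-parametric regression. *Statistics & Probability Letters*, *29*, 107–115.

Chernoff, H., Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics*, *29*, 972–994.

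Donoho, D., Montanari, A. (2016). High dimensional robust M-estimation: Asymptotic variance via approximate message passing. *Probability Theory and Related Fields*, *166*, 935–969.

Dümbgen, L., Kolesnyk, P., Wilke, R. A. (2017). Bi-log-concave distribution functions. *Journal of Statistical Planning and Inference*, *184*, 1–17.

Efron, B. (1991). Regression percentiles using asymmetric squared error loss. *Statistica Sinica*, *1*, 93–125.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, *110*, 14557–14562.

Feng, O. Y., Kao, Y.-C., Xu, M., Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Fernandes, M., Guerre, E., Horta, E. (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics*, *39*, 338–357.

Jiang, Y., Lin, F., Zhou, Y. (2021). The $k$th power expectile regression. *Annals of the Institute of Statistical Mathematics*, *73*, 83–113.

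Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica*, *46*, 33–50.

Lin, F., Mou, W. (2025). Composite $L^p$-quantile regression, near quantile regression and the oracle model selection theory. arXiv:2510.17325.

Newey, W. K., Powell, J. L. (1987). Asymmetric least squares estimation and testing. *Econometrica*, *55*, 819–847.

Steffensen, J. F. (1918). On certain inequalities between mean values, and their application to actuarial problems. *Skandinavisk Aktuarietidskrift*, *1*, 82–97.

Thrampoulidis, C., Abbasi, E., Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. *IEEE Transactions on Information Theory*, *64*, 5592–5628.

Thrampoulidis, C., Oymak, S., Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Proceedings of Machine Learning Research*, *40*, 1683–1709.
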